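# The localized Reflectron: Learning generalized linear models at the local complexity of any convex geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized linear model with a nondecreasing $L$-Lipschitz link, features of norm at most $C$, and weights of norm at most $W$ can be learned from $m$ examples to excess risk $O(LCW/\sqrt m)$. Boffi and Slotine (2020) proved this for the Reflectron, a mirror descent form of the GLM-tron. We give a polynomial-time proper learner whose guarantee replaces $LCW$, up to logarithmic factors, by the *localized* Gaussian width of the parameter set. It applies to every compact convex parameter set and every bounded feature distribution, and it needs no lower bound on the slope of the link. For features in a Euclidean ball, its sample complexity in absolute error is minimax optimal up to logarithms for every symmetric convex parameter set. For $\ell_q$-bounded weights, $1\le q\le 2$, the excess risk becomes $\tilde O(\sqrt{(LCW)^q/m})$. At $q=1$ this is a quadratic saving in the dependence of the sample size on $LCW$, and we prove that no choice of potential gives this saving to the full-batch Reflectron.

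## 1 Introduction

In a generalized linear model (GLM), the conditional mean of a label is a known monotone function of a linear score: $\mathbb E[y|x]=u(\langle\theta,\alpha(x)\rangle)$. The square loss is nonconvex in $\theta$, and a link with flat pieces supplies no curvature. Statistical guarantees for least squares therefore do not automatically come with efficient algorithms.

The GLM-tron of Kakade et al. (2011) avoids the nonconvexity by dropping $u'$ from the gradient. Boffi and Slotine (2020) extended it to a mirror descent method, the Reflectron. Their main result (Theorem 3.1 there) is that, for any strongly convex potential, with probability $1-\delta$ some point on the trajectory has excess risk
$$O\Big(LCW\sqrt{\log(1/\delta)/m}\Big).\tag{1}$$
This bound depends on the radius of the parameter set but not on its shape.

We show that the shape can be exploited in polynomial time. Our algorithm, the localized Reflectron, replaces $LCW$ by one plus a localized Gaussian width, up to a logarithmic factor (Theorem 3.1). The width is at most $\min\{2LCW,\sqrt p\}$ in dimension $p$, and it can be polynomially smaller than both. We prove a matching lower bound in absolute error for every symmetric convex parameter set (Theorem 4.1). For $\|\theta\|_q\le W$ and $\|\alpha(x)\|_2\le C$, the comparison is as follows, with logarithms omitted.

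| | From (1) | This paper |
|---|---|---|
| Excess squared risk | $\sqrt{(LCW)^2/m}$ | $\sqrt{(LCW)^q/m}$ |
| Absolute error | $((LCW)^2/m)^{1/4}$ | $((LCW)^q/m)^{1/(q+2)}$ |

The algorithm splits the space of scores into a low-dimensional subspace and a remainder of small Gaussian width. It samples along the subspace and minimizes a regularized loss along the remainder. It weights each example inversely to the current uncertainty of its score. The main difficulty is that the sampled and minimized parts interact, and we control this interaction with the Prékopa–Leindler inequality.

### 1.1 Related work and significance

The closest result is the later version of the Reflectron paper (Boffi et al., 2022), which treats general pairs of dual norms. Its bounds use global Rademacher complexities and remain linear in $LCW$. Sharper bounds are known for restricted links. Foster and Rakhlin (2020) obtain a fast dimension-dependent rate when $u'$ is bounded below. Chandrasekaran et al. (2025a) learn sigmoidal GLMs from $\tilde O(p/\epsilon^2)$ examples, independently of the weight norm.

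Localized complexities govern empirical risk minimization (Bartlett et al., 2005), which here is a nonconvex problem. Efficient localized guarantees are known for curved losses in kernel spaces (Wei et al., 2017), for linear regression (Vaškevičius et al., 2020; Wegel et al., 2025; Neykov, 2025), and for nonlinear observations with Gaussian features (Plan and Vershynin, 2016). To our knowledge, ours is the first for arbitrary convex sets that assumes neither curvature of the link nor a particular feature distribution.

Several of our ingredients have precedents.

- The convex surrogate is the matching loss of Auer et al. (1995).
- Our weights are inspired by inverse-margin weights for noisy halfspaces (Chen et al., 2020; Diakonikolas and Zarifis, 2025; Chandrasekaran et al., 2025b).
- Foster et al. (2018) use log-concave exponential weights for logistic regression.
- Our potential draws on random playout (Cesa-Bianchi and Shamir, 2011; Block et al., 2022; Haghtalab et al., 2022) and on the mirror maps of Srebro et al. (2011).
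- The splitting is in the spirit of Milman and Pisier (1987).
- Deriving exponential moments from Prékopa–Leindler goes back to Maurey (1991) and Bobkov and Ledoux (2000).

## 2 Problem setting and background

The examples $(x_i,y_i)_{i\le m}$ are i.i.d. in $\mathcal X\times[0,1]$. Write $h_w(x)=u(\langle w,\alpha(x)\rangle)$, where $\alpha(x)\in\mathbb R^p$ and $u:\mathbb R\to[0,1]$ is known, nondecreasing and $L$-Lipschitz. We assume that $\mathbb E[y|x]=h_\theta(x)$ for some $\theta$ in a known compact convex set $K$, and that $|\langle w,\alpha(x)\rangle|\le R$ on $K\times\mathcal X$.

The setting of (1) is a special case. There $\|\alpha(x)\|_2\le C$ and $K=\{w:d_\psi(w\|0)\le W^2/2\}$, where $d_\psi$ is the Bregman divergence of a potential normalized to be 1-strongly convex. This set is convex and lies in the Euclidean ball of radius $W$, so we may take $R=CW$.

For $\tau\in(0,1]$ define
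$$\rho_\tau(s)=\min\{|s|,\,s^2/\tau\},\qquad \varepsilon_\tau(h)=\mathbb E\,\rho_\tau\big(h(x)-h_\theta(x)\big).$$
The excess squared risk of a $[0,1]$-valued hypothesis is $\varepsilon(h)=\varepsilon_1(h)$. The absolute error $\varepsilon_{\rm abs}(h)=\mathbb E|h(x)-h_\theta(x)|$ is at most $\varepsilon_\tau(h)+\tau/4$. The function $\rho_\tau$ is 2-Lipschitz. Since $\sqrt{\rho_\tau}$ is concave and increasing on $[0,\infty)$,
$$\rho_\tau(s+s')\le2\rho_\tau(s)+2\rho_\tau(s').\tag{2}$$

Throughout, $g$ is a standard Gaussian vector, $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is its unit ball, and $c$ is an absolute constant that may change between occurrences. A compact set $S$ has support function $\sigma_S(v)=\max_{z\in S}\langle v,z\rangle$ and Gaussian width $\mathsf w(S)=\mathbb E\,\sigma_S(g)$. The *localized width* at resolution $\gamma$ is $G(\gamma)=\max_{n\le m}G_n(\gamma)$, where
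$$G_n(\gamma)=\frac1{\gamma\sqrt n}\,\mathbb E\max\Big\{\sum_{i\le n}g_i\langle v,\alpha(x_i)\rangle:\ v\in K-K,\ \frac1n\sum_{i\le n}\langle v,\alpha(x_i)\rangle^2\le\gamma^2\Big\}.$$
Dropping one constraint or the other shows that, in the setting of (1),
$$G(\gamma)\le\min\{2CW/\gamma,\ \sqrt p\}.\tag{3}$$

We count real arithmetic operations, random draws, evaluations of $u$, and calls to a linear optimization oracle for $K$. The oracle returns a point of $K$ that maximizes a given linear function to a requested additive accuracy. Inverse-polynomial accuracy suffices.

## 3 The localized Reflectron algorithm

The algorithm takes $\tau$ and $\delta$ as inputs. Put $\gamma=\tau/L$, and replace $\alpha$ by $\alpha/\gamma$ and $u$ by $u(\gamma\,\cdot)$. The hypotheses $h_w$ are unchanged, and $u$ is now $\tau$-Lipschitz. This normalization is in force in the construction and analysis of the algorithm, while $G_n(\gamma)$ keeps its original meaning. Let $U$ be an antiderivative of $u$, and set
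$$B=1+LR/\tau,\qquad\Lambda=\log(3mB).$$
Steps 1–3 process one block of $n\le m$ examples, with $n$ even. The possible score vectors on the block form the convex set
$$T=\{(\langle w,\alpha(x_i)\rangle)_{i\le n}:w\in K\}\subseteq[-B,B]^n.$$
Let $z^*\in T$ be the score vector of $\theta$.

**Step 1: the subspace.** Let $\hat G=n^{-1/2}\,\mathsf w((T-T)\cap\sqrt n\,\mathbb B)$, so that $\mathbb E\hat G=G_n(\gamma)$. Choose $H\in[1+\hat G,2+\hat G]$. Let $\Pi$ be the Euclidean projection onto $S=(H/\sqrt n)(T-T)$, and let $A=\mathbb E[\Pi(g)g^{\mathsf T}]$. Since $\Pi$ is a gradient, Gaussian integration by parts shows that $A$ is symmetric.

Choose a symmetric $\hat A$ with $\|\hat A-A\|_F\le1/(2BH)$. Let $\mathcal E$ be the span of its eigenvectors with eigenvalue above $1/2$. Write $P$ and $Q$ for the orthogonal projections onto $\mathcal E$ and $\mathcal E^\perp$, and put
$$k=\dim\mathcal E,\qquad V=QT,\qquad\eta=\min\big\{1/8,\sqrt{(1+k)\Lambda/n}\big\}.$$

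**Step 2: the potential.** Let $d$ be uniform on the $2n$ vectors $\pm4e_i$. Let $\lambda$ be a sum of $\Gamma$ independent copies of $d$, where $\Gamma$ is an independent geometric variable on $\{0,1,\dots\}$ with mean $n$. Define
$$\Psi(v)=\mathbb E\,\sigma_V(v+\lambda)+\tfrac\eta2\|v\|^2,\qquad\varphi(b)=\max_{v\in\mathbb R^n}\{\langle v,b\rangle-\Psi(v)\}.$$

**Step 3: the iteration.** Start with $F_1(z)=\|z\|^2/(nB^2)$ and $I_1=\{1,\dots,n\}$. In round $t=1,\dots,n/2$, define for $a\in\mathcal E$
$$z_t(a)=\arg\min_{z\in T}\{F_t(z)+\varphi(z-a)\},\qquad \mu_t(da)\propto\exp\Big(-\eta\min_{z\in T}\{F_t(z)+\varphi(z-a)\}\Big)da.$$
Partial minimization preserves convexity, so $\mu_t$ is log-concave. If $k=0$, integration over $\mathcal E$ means evaluation at zero.

Let $a\sim\mu_t$, $Z=z_t(a)$ and $b=Z-a$, with primes denoting an independent copy. Put
$$\bar z_t=\mathbb E_{\mu_t}Z\in T,\qquad\Delta_i=\mathbb E_{\mu_t}|Z_i-Z_i'|,\qquad r_i=\mathbb E_{\mu_t}|b_i-b_i'|.$$
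Draw $i=i_t$ uniformly from $I_t$ and set $I_{t+1}=I_t\setminus\{i\}$. Before reading $y_i$, choose a weight $\xi_t$ with
$$\tfrac12\le\xi_t\,(1+\Delta_i+8\eta r_i)\le1.\tag{4}$$
Then update
$$F_{t+1}(z)=F_t(z)+f_t(z_i),\qquad f_t(s)=\xi_t\,\big(U(s)-y_is\big).$$
The derivative of $f_t$ is the GLM-tron residual multiplied by $\xi_t$.

After the last round, choose $t$ uniformly from $\{1,\dots,n/2\}$. Return a point of $K$ whose score vector is within $1/n$ of $\bar z_t$ in every coordinate.

**Step 4: selection.** Let $J=\lceil8\log(2/\delta)\rceil$. If $m<4J$, return any point of $K$. Otherwise, run Steps 1–3 on $J$ disjoint blocks of size $n=2\lfloor m/(4J)\rfloor$, obtaining hypotheses $h_1,\dots,h_J$. Estimate each discrepancy $\mathbb E\rho_\tau(h_j-h_l)$ on the remaining examples. For each $j$, find the least radius within which more than half of the candidates lie, and return the $h_j$ with the smallest such radius. This is the median selection rule used by Hsu and Sabato (2016).

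### 3.1 Statistical guarantees

Our main theorem bounds the risk of the returned hypothesis by the localized width.

**Theorem 3.1** (Statistical guarantees for the localized Reflectron). *In the setting of Section 2, let $\tau\in(0,1]$ and $\delta\in(0,1)$. The localized Reflectron runs in time polynomial in $m$, $p$ and $B$. It returns $\hat\theta\in K$ such that, with probability at least $1-\delta$,*
$$\varepsilon_\tau(h_{\hat\theta})\le c\,\Lambda^{3/2}\,\big(1+G(\tau/L)\big)\sqrt{\frac{\log(2/\delta)}m}.$$
*In particular, for $\tau=1$ the excess squared risk satisfies*
$$\varepsilon(h_{\hat\theta})\le c\,\Lambda^{3/2}\,\big(1+G(1/L)\big)\sqrt{\frac{\log(2/\delta)}m}.$$

When $LCW\ge1$, inequality (3) recovers (1) up to the factor $\Lambda^{3/2}$. A hold-out set can choose between $h_{\hat\theta}$ and the Reflectron's hypothesis, which gives the smaller of the two bounds.

We prove the theorem through six lemmas. In the first five, the features of the block are fixed.

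**Lemma 3.1** (Splitting). *We have $k\le cH^2$ and $\mathsf w(V)\le cH\sqrt n\log(2n)$.*

See Appendix A.1 for the proof.

The potential $\varphi$ is convex with a quantitative gain on average over coordinates. This property, part (b) below, takes the place of strong convexity. Put $\omega=\mathbb E\,\sigma_V(\lambda)\ge0$ and $\nu=\omega/n+8\eta$.

**Lemma 3.2** (Properties of the potential).

*(a) For all $b\in\mathbb R^n$, $\ \frac1{2\eta}\operatorname{dist}(b,V)^2-\omega\le\varphi(b)\le\frac1{2\eta}\operatorname{dist}(b,V)^2$.*

*(b) For any vectors $b_d$ indexed by the values of $d$, $\ \varphi(\mathbb E_db_d)\le\mathbb E_d[\varphi(b_d)-\langle d,b_d\rangle]+\nu$.*

*(c) $\omega\le c\sqrt{\log(2n)}\ \mathsf w(V)$.*

**Proof.** Let $\Psi_0(v)=\mathbb E\,\sigma_V(v+\lambda)$. Jensen's inequality and subadditivity give $\sigma_V\le\Psi_0\le\sigma_V+\omega$. The conjugate of $\sigma_V+\frac\eta2\|\cdot\|^2$ is $\frac1{2\eta}\operatorname{dist}(\cdot,V)^2$, which proves (a).

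Since $\Gamma$ is memoryless,
$$\Psi_0(v)=\tfrac1{n+1}\sigma_V(v)+\tfrac n{n+1}\mathbb E_d\Psi_0(v+d).$$
Hence $\mathbb E_d\Psi_0(v+d)-\Psi_0(v)=(\Psi_0(v)-\sigma_V(v))/n\le\omega/n$, and so $\mathbb E_d\Psi(v+d)\le\Psi(v)+\nu$. For every $v$, it follows that
$$\langle v,\mathbb E_db_d\rangle-\Psi(v)\le\mathbb E_d\big[\langle v+d,b_d\rangle-\Psi(v+d)-\langle d,b_d\rangle\big]+\nu\le\mathbb E_d\big[\varphi(b_d)-\langle d,b_d\rangle\big]+\nu.$$
Maximizing over $v$ proves (b).

Let $\Gamma_i$ count the steps of $\lambda$ along coordinate $i$. It is geometric with mean one, so $\Pr(\Gamma_i\ge j)=2^{-j}$ and $\mathbb E\max_i\Gamma_i\le c\log(2n)$. Condition on the coordinates visited. Replacing the signs of the steps by Gaussians costs a factor $\sqrt{\pi/2}$ and produces a vector with covariance $16\operatorname{diag}(\Gamma_i)$. Gaussian comparison gives $\omega\le c\,\mathbb E\sqrt{\max_i\Gamma_i}\ \mathsf w(V)$, which proves (c). ∎

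For a continuous convex function $F$ on $T$, define
$$M_F(a,v)=\max_{z\in T}\{\langle v,z-a\rangle-F(z)-\varphi(z-a)\},\qquad\Omega(F,v)=\frac1\eta\log\int_{\mathcal E}e^{\eta M_F(a,v)}\,da.$$
The integrands have Gaussian tails by Lemma 3.2(a). We use $\Omega(F)=\Omega(F,0)$ as a Lyapunov function, and measure its sensitivity to coordinate $i$ by
$$\kappa_i(F)=\tfrac12\big[\Omega(F,4e_i)+\Omega(F,-4e_i)\big]-\Omega(F).$$

**Lemma 3.3** (Average stability). *For every such $F$, we have $\kappa_i(F)\ge0$ and $\frac1n\sum_i\kappa_i(F)\le\nu$.*

**Proof.** The function $M_F(a,\cdot)$ is convex. By Hölder's inequality so is $\Omega(F,\cdot)$, and thus $\kappa_i\ge0$.

Take arbitrary points $a_d\in\mathcal E$, and let $z_d$ attain $M_F(a_d,d)$. Then $\mathbb E_dz_d\in T$. Convexity of $F$ and Lemma 3.2(b), applied to $b_d=z_d-a_d$, give
$$M_F(\mathbb E_da_d,0)\ge-F(\mathbb E_dz_d)-\varphi(\mathbb E_db_d)\ge\mathbb E_dM_F(a_d,d)-\nu.$$
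The Prékopa–Leindler inequality (Theorem C.1), applied to the $2n$ functions $e^{\eta M_F(\cdot,d)}$, now gives $\mathbb E_d\Omega(F,d)\le\Omega(F)+\nu$. ∎

The score $Z_i=a_i+b_i$ need not be log-concave, because $b$ depends nonlinearly on $a$. The next lemma shows that $\kappa_i$ bounds the cost of this dependence.

**Lemma 3.4** (One step). *In round $t$, write $i=i_t$, $\kappa=\kappa_i(F_t)$ and $\chi=\min\{4\eta r_i,1\}$. Then $\chi^2\le8\eta\kappa$, and for every value of $y_i\in[0,1]$,*
$$\mathbb E_{\mu_t}f_t(Z_i)\le\Omega(F_t)-\Omega(F_{t+1})+11\eta+7\kappa.$$

**Proof.** All expectations are under $\mu_t$. We write $f=f_t$ and $\xi=\xi_t$, so that $f$ is convex and $|f'|\le\xi\le1$. Let
$$\mathcal R(a,s)=M_{F_t}(a,se_i)-M_{F_t}(a,0)-sb_i.$$
This function is convex in $s$ and vanishes at $s=0$. It is nonnegative, as one sees by taking $z=Z$ in the first maximum.

Set $X_\pm=\eta[\mathcal R(a,\pm4)\pm4b_i]$. By the definition of $\mu_t$,
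$$\mathbb Ee^{X_+}\,\mathbb Ee^{X_-}=e^{2\eta\kappa}.$$
Since $\mathcal R\ge0$, this implies
$$\mathbb E\cosh\big(4\eta(b_i-b_i')\big)=\mathbb Ee^{4\eta b_i}\,\mathbb Ee^{-4\eta b_i}\le e^{2\eta\kappa}.\tag{5}$$
Jensen's inequality gives $\log\cosh\chi\le2\eta\kappa$. As $\log\cosh\chi\ge\chi^2/4$ on $[0,1]$, the first claim follows.

Let $s=-f'(Z_i)\in[-1,1]$. By convexity, $-f(z_i)\le-f(Z_i)+s(z_i-a_i)-sb_i$ for every $z$. Therefore
$$M_{F_{t+1}}(a,0)\le M_{F_t}(a,0)-f(Z_i)+\mathcal R(a,s).$$
Convexity and nonnegativity of $\mathcal R$ give
$$\mathcal R(a,s)\le\tfrac14[\mathcal R(a,4)+\mathcal R(a,-4)]=\frac{X_++X_-}{4\eta}.$$
Write $\tilde f=f(Z_i)-\mathbb Ef(Z_i)$. Exponentiating, integrating, and applying Hölder's inequality with exponents $2,4,4$, we obtain
$$e^{\eta[\Omega(F_{t+1})-\Omega(F_t)+\mathbb Ef(Z_i)]}\le\mathbb E\big[e^{-\eta\tilde f}e^{X_+/4}e^{X_-/4}\big]\le\big(\mathbb Ee^{-2\eta\tilde f}\big)^{1/2}e^{\eta\kappa/2}.\tag{6}$$

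Let $Y=a_i-a_i'$, so that $Z_i-Z_i'=Y+(b_i-b_i')$. Then
$$\mathbb Ee^{-2\eta\tilde f}\le\mathbb E\cosh\big(2\eta\xi(Z_i-Z_i')\big)\le\big(\mathbb E\cosh(4\eta\xi Y)\big)^{1/2}e^{\eta\kappa}.\tag{7}$$
The first inequality uses Jensen's inequality for the independent copy, symmetry, and $|f'|\le\xi$. The second uses log-convexity of $\cosh$, Cauchy–Schwarz, $\xi\le1$, and (5).

The variable $Y$ is symmetric and log-concave, and $\mathbb E|Y|\le\Delta_i+r_i$. By (4) and $\eta\le1/8$, the number $\beta=4\eta\xi\,\mathbb E|Y|$ satisfies both $\beta\le1/2$ and $\beta\le4\eta+\chi$. Lemma C.1 gives $\mathbb E\cosh(4\eta\xi Y)\le\sum_{j\ge0}\beta^{2j}\le e^{4\beta^2/3}$. Substituting into (6) and (7),
$$\eta\big[\Omega(F_{t+1})-\Omega(F_t)+\mathbb Ef(Z_i)\big]\le\eta\kappa+\frac{\beta^2}3\le\eta\kappa+\frac23\big(16\eta^2+8\eta\kappa\big).$$
Dividing by $\eta$ proves the second claim. ∎

Uncertain examples receive small weights. The next lemma shows that the same uncertainty increases the expected surrogate loss by a compensating factor.

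**Lemma 3.5** (From the surrogate to the risk). *Fix $s^*\in\mathbb R$ and let $D(s)=\int_{s^*}^s(u(s')-u(s^*))\,ds'$. If $X,X'$ are i.i.d. bounded variables with mean $\bar s$, then*
$$\rho_\tau\big(u(\bar s)-u(s^*)\big)\,\big(1+\mathbb E|X-X'|\big)\le6\,\mathbb ED(X).$$

**Proof.** Assume $\bar s\ge s^*$, the other case being symmetric. Let $e=u(\bar s)-u(s^*)$. Since $D$ is convex and $u$ is nondecreasing and $\tau$-Lipschitz, $\mathbb ED(X)\ge D(\bar s)\ge e^2/(2\tau)$. Monotonicity also gives $D(s)\ge e\,(s-\bar s)_+$, so
$$\mathbb ED(X)\ge\tfrac e2\,\mathbb E|X-\bar s|\ge\tfrac e4\,\mathbb E|X-X'|.$$
The left side of the claim is at most $e^2/\tau+e\,\mathbb E|X-X'|$, and the result follows. ∎

Write $\ell_i(s)=\rho_\tau(u(s)-u(z_i^*))$. These functions are 2-Lipschitz and take values in $[0,1]$.

**Lemma 3.6** (Uniform convergence). *For a fixed set $I\subseteq\{1,\dots,n\}$ with $|I|\ge n/2$,*
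$$\mathbb E\sup_{w\in K}\Big[\varepsilon_\tau(h_w)-\frac1{|I|}\sum_{i\in I}\ell_i(\langle w,\alpha(x_i)\rangle)\Big]\le\frac{c\Lambda(1+G_n(\gamma))}{\sqrt n}.$$

See Appendix A.2 for the proof.

**Proof of Theorem 3.1.** Appendix B implements Steps 1–3 in polynomial time, meeting all stated tolerances except with probability $1/n$. Replacing any failed subroutine answer by a valid one changes the expected risk by at most $1/n$. We may therefore assume that the tolerances are met.

*Error on the block.* Condition on the features and on Step 1. In round $t$, write $i=i_t$ and $\kappa^{(t)}=\kappa_i(F_t)$, and define $D$ with $s^*=z_i^*$. By (4), Lemma 3.5 and $\ell_i\le1$,
$$\tfrac12\ell_i(\bar z_{t,i})\le6\xi_t\mathbb E_{\mu_t}D(Z_i)+8\eta r_i\xi_t\le6\xi_t\mathbb E_{\mu_t}D(Z_i)+3(\eta+\kappa^{(t)}).\tag{8}$$
The last step uses $8\eta r_i\xi_t\le2\chi\le2\sqrt{8\eta\kappa^{(t)}}$. Moreover,
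$$\xi_t\mathbb E_{\mu_t}D(Z_i)=\mathbb E_{\mu_t}f_t(Z_i)-f_t(z_i^*)+\xi_t\big(y_i-u(z_i^*)\big)(\bar z_{t,i}-z_i^*).\tag{9}$$
The final term has mean zero, because $\xi_t$ and $\bar z_t$ are determined before $y_i$ is read.

We next bound $\Omega$ at the two ends of the run. For $z\in T$ and $a\in\mathcal E$,
$$\operatorname{dist}(z-a,V)^2=\|Pz-a\|^2\ge(\|a\|-B\sqrt n)_+^2\ge\frac{\|a\|^2}{1+nB^2}-1.$$
Lemma 3.2(a) and $F_1\ge0$ then give
$$\Omega(F_1)\le\omega+\frac{1+k\log(2\pi(1+nB^2))}{2\eta}.$$
Taking $z=z^*$ in the definition of $M_F$ gives $\Omega(F)\ge-F(z^*)+\frac k{2\eta}\log2\pi$ for every $F$. Summing Lemma 3.4 over the rounds and using $F_1(z^*)\le1$, we find
$$\sum_t\big[\mathbb E_{\mu_t}f_t(Z_{i_t})-f_t(z^*_{i_t})\big]\le1+\omega+\frac{(1+k)\Lambda}\eta+\sum_t\big(11\eta+7\kappa^{(t)}\big).\tag{10}$$

Given the past, $i_t$ is uniform on at least $n/2$ indices. Lemma 3.3 thus gives $\mathbb E\kappa^{(t)}\le2\nu$. Combining (8), (9) and (10),
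$$\frac2n\sum_t\mathbb E\,\ell_{i_t}(\bar z_{t,i_t})\le c\Big(\frac{1+\omega}n+\eta+\frac{(1+k)\Lambda}{\eta n}\Big).$$
If $\eta=\sqrt{(1+k)\Lambda/n}$, Lemmas 3.1 and 3.2(c) bound the right side by $c\Lambda^{3/2}H/\sqrt n$. Otherwise $\sqrt{(1+k)\Lambda/n}>1/8$, and the left side obeys the same bound because it is at most one.

*Generalization.* Since $\bar z_t$ is determined before $i_t$ is drawn,
$$\mathbb E\,\ell_{i_t}(\bar z_{t,i_t})=\mathbb E\frac1{|I_t|}\sum_{i\in I_t}\ell_i(\bar z_{t,i}).$$
Replacing $\bar z_t$ by the scores of the returned point adds at most $2/n$. The set $I_t$ is independent of the features, so Lemma 3.6 applies to it. Since $\mathbb EH\le2+G_n(\gamma)$, each block returns a hypothesis with expected risk at most
$$\bar\varepsilon=c\Lambda^{3/2}(1+G(\gamma))/\sqrt n.$$

*Confidence.* If $m<4J$, the theorem is trivial. Otherwise $n\ge m/(4J)$, and at least $m/2$ examples remain for Step 4. Call $h_j$ good if $\varepsilon_\tau(h_j)\le4\bar\varepsilon$. By the inequalities of Markov and Hoeffding, more than half of the candidates are good, except with probability $e^{-J/8}\le\delta/2$. Except with a further probability $\delta/2$, all estimated discrepancies are accurate to within $\zeta=\sqrt{\log(4J^2/\delta)/m}$.

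By (2), two good candidates have discrepancy at most $16\bar\varepsilon$. The selected radius is therefore at most $16\bar\varepsilon+\zeta$, and some good candidate lies within it. Applying (2) again, the selected hypothesis has risk at most $40\bar\varepsilon+4\zeta$, which is the stated bound. ∎

## 4 Optimality in every symmetric geometry

We return to the original units. In this section $K=-K$, $\|\alpha(x)\|\le C$ and $R=C\max_{w\in K}\|w\|$. Let $N(\gamma)\ge0$ be the largest number of vectors $v_j\in C\mathbb B$ for which
$$\sigma_K\Big(\sum_j\beta_jv_j\Big)\ge\gamma\|\beta\|_1\quad\text{for all }\beta.\tag{11}$$
By separation, (11) says that the vectors $(\langle w,v_j\rangle)_j$, $w\in K$, cover the cube $[-\gamma,\gamma]^N$.

The number $N(\gamma)$ is the fat-shattering dimension of the linear class on $C\mathbb B$. Indeed, covering the cube implies shattering. Conversely, if parameters $w_s$ realize every sign pattern $s$ with margin $\gamma$ around some thresholds, then the parameters $(w_s-w_{-s})/2\in K$ establish (11). Mendelson and Schechtman (2004) study this dimension through the geometry of normed spaces.

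**Theorem 4.1** (Minimax sample complexity). *Let $\tau\in(0,1]$ and $N=N(\tau/L)$.*

*(a) For every admissible link and distribution, with probability at least $1-\delta$ the localized Reflectron achieves*
$$\varepsilon_\tau(h_{\hat\theta})\le c\,\Lambda^3\sqrt{\frac{(1+N)\log(2/\delta)}m}.$$

*(b) Suppose $\tau\le1/4$ and $1\le m\le N/(32\tau^2)$. Then every estimator $h$, efficient or not, has $\mathbb E\,\varepsilon_{\rm abs}(h)\ge\tau/2$ and $\mathbb E\,\varepsilon(h)\ge\tau^2/4$ on some admissible instance.*

**Proof.** (a) Put $\gamma=\tau/L$. Let $l$ be a positive integer, and suppose that $l(1+N)$ vectors satisfy (11) at scale $\gamma/\sqrt l$. Divide them into groups of size $l$. In each group, choose signs for which the signed sum has norm at most $C\sqrt l$; random signs achieve this in mean square. After division by $\sqrt l$, these $1+N$ sums lie in $C\mathbb B$ and satisfy (11) at scale $\gamma$. This contradicts the definition of $N$. Taking $l=\lceil\gamma^2/s^2\rceil$, we conclude that
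$$N(s)\le2(\gamma/s)^2(1+N)\qquad\text{for }0<s\le\gamma.$$

Fix any $n\le m$ feature vectors. Let $\mathcal N(s)$ be the covering number of the linear class indexed by $K-K=2K$ in the empirical $L_2$ norm. Theorem C.3 and the last display give $\log\mathcal N(s)\le c\Lambda(\gamma/s)^2(1+N)$ for $\gamma/\sqrt n\le s\le\gamma$. By Dudley's entropy bound,
$$\gamma\,G_n(\gamma)\le c\,\mathbb E\Big[\gamma+\int_{\gamma/\sqrt n}^\gamma\sqrt{\log\mathcal N(s)}\,ds\Big]\le c\gamma\Lambda^{3/2}\sqrt{1+N}.$$
Theorem 3.1 now gives (a).

(b) We use Assouad's method. Let the feature vector be uniform on $N$ vectors satisfying (11) at scale $\tau/L$. Take $u(s)=\min\{1,(1/2+Ls)_+\}$ and Bernoulli labels. Every pattern of conditional means $1/2\pm\tau$ on these vectors is realized by some $\theta\in K$.

If two patterns differ in one place, the divergence between the laws of their samples is
$$\frac mN\,2\tau\log\frac{1+2\tau}{1-2\tau}\le\frac{16m\tau^2}N\le\frac12.$$
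By Pinsker's inequality, their total variation distance is at most $1/2$. The distances from any prediction to $1/2+\tau$ and to $1/2-\tau$ sum to at least $2\tau$. Under a uniformly random pattern, the expected absolute error at each vector is therefore at least $\tau/2$. The bound on the squared risk follows from Jensen's inequality. ∎

Suppose $\tau\le1/4$ and $N\ge1$. Since $\varepsilon_{\rm abs}\le\varepsilon_\tau+\tau/4$, part (a) with $\delta=\tau/16$ gives expected absolute error below $\tau/2$ from $\tilde O(N/\tau^2)$ examples. Part (b) shows that $\Omega(N/\tau^2)$ are necessary. The minimax sample complexity is thus attained in polynomial time, up to logarithms, for every symmetric $K$.

**Corollary 4.1** ($\ell_q$ geometry). *Let $K=\{w:\|w\|_q\le W\}$ with $1\le q\le2$ and $LCW\ge1$. With $\tau=1$, and with probability at least $1-\delta$,*
$$\varepsilon(h_{\hat\theta})\le\tilde O\Big(\sqrt{(LCW)^q/m}\Big).$$
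*If $m\ge(LCW)^q$, the choice $\tau=((LCW)^q/m)^{1/(q+2)}$ gives $\varepsilon_{\rm abs}(h_{\hat\theta})\le\tilde O(\tau)$ with the same probability. This rate is minimax optimal up to logarithms when $p\ge m$. The hidden factors are polylogarithmic in $m$, $LCW$ and $1/\delta$, and do not depend on $p$ or $q$.*

See Appendix A.3 for the proof.

### 4.1 A limit on the original Reflectron

A sharper analysis of the original algorithm could not give Corollary 4.1. The full-batch Reflectron sees the labels only through $\sum_iy_i\alpha(x_i)$, whatever its potential, step size or projection. The next result shows that this sum loses too much information. It mixes features of two magnitudes, as in the noisy examples of Long and Servedio (2010).

**Proposition 4.1** (Lower bound for unweighted updates). *Let $L=C=1$, $\mathsf M\ge1$, $p=\lceil15\log(4\mathsf M)\rceil$ and $K=\{w\in\mathbb R^p:\|w\|_1\le W\}$. Suppose that*
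$$16p\log(16p)\le m\le2^{-14}W^2/p.$$
*For any rule that computes $\mathsf M$ hypotheses from the features and $\sum_iy_i\alpha(x_i)$, there is an admissible instance on which, with probability at least $1/2$, all of them have excess squared risk at least $1/128$.*

See Appendix A.4 for the proof.

Even the best of polynomially many potentials and stopping times therefore has constant risk at sample sizes of order $W^2/\log W$. The localized Reflectron reaches any constant risk with $\tilde O(W)$ examples.

## 5 Broader impact

Our results show that localized complexity bounds can be attained efficiently for GLMs with any monotone Lipschitz link. They have three limitations. The algorithm must know $K$. Its running time is a polynomial of large degree, so we do not propose it as a practical replacement for the Reflectron. Finally, we prove optimality at every small accuracy only for the absolute error. For the squared risk we improve the complexity factor in (1) but keep the exponent $m^{-1/2}$, which inefficient estimators can improve on for small parameter sets.

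## A Omitted proofs

### A.1 Proof of Lemma 3.1

The set $S$ is symmetric and convex. Let $Y(g)=\sigma_{S\cap H\mathbb B}(g)$. This function is $H$-Lipschitz and has mean $H\hat G\le H^2$. Since $H\ge1$, Gaussian concentration gives $(\mathbb EY^4)^{1/4}\le cH^2$.

The optimality condition for the projection gives
$$X(g):=\langle g,\Pi(g)\rangle=\|\Pi(g)\|^2+\sigma_S(g-\Pi(g)),$$
and both terms are nonnegative. Shrinking $\Pi(g)$ into $H\mathbb B$ shows that
$$X\le Y\max\{1,\|\Pi(g)\|/H\}\le Y\max\{1,\sqrt X/H\}.$$
Hence $X\le\max\{Y,Y^2/H^2\}$ and $(\mathbb EX^2)^{1/2}\le cH^2$.

By Bessel's inequality, $\|A\|_F^2\le\mathbb E\|\Pi(g)\|^2\le cH^2$. It follows that $k\le4\|\hat A\|_F^2\le cH^2$.

Apply Theorem C.2 to the seminorm $\sigma_S$ and the map $g\mapsto g-\Pi(g)$. Since $\sigma_S(g-\Pi(g))\le X(g)$, we obtain
$$\mathbb E\,\sigma_S((\mathrm{Id}-A)g)\le cH^2\log(2n).$$
Because $S\subseteq2BH\,\mathbb B$, replacing $A$ by $\hat A$ adds at most $2BH\|\hat A-A\|_F\le1$. The definition of $\mathcal E$ gives $Q\preceq4(\mathrm{Id}-\hat A)^2$, so Gaussian comparison yields $\mathbb E\,\sigma_S(Qg)\le cH^2\log(2n)$. Finally,
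$$\mathsf w(V)=\tfrac12\mathsf w(Q(T-T))=\frac{\sqrt n}{2H}\,\mathbb E\,\sigma_S(Qg)\le cH\sqrt n\log(2n).\qquad∎$$

### A.2 Proof of Lemma 3.6

Let $s_i$ be independent uniform signs. By symmetrization, and by Jensen's inequality to restore the indices outside $I$, the expectation in the lemma is at most
$$\frac4n\,\mathbb E\sup_{z\in T}\sum_{i\le n}s_i\ell_i(z_i).$$
Condition on the features and on Step 1. Let $\mathcal A$ be a 1-net of $\mathcal E\cap B\sqrt n\,\mathbb B$ with $|\mathcal A|\le(1+2B\sqrt n)^k$. Approximating $Pz$ by a point of the net gives
$$\sup_{z\in T}\sum_is_i\ell_i(z_i)\le2\sqrt n+\max_{a\in\mathcal A}Y_a,\qquad Y_a=\sup_{b\in V}\sum_is_i\ell_i(a_i+b_i).$$
By contraction, $\mathbb EY_a\le c\,\mathsf w(V)$. Changing one sign changes $Y_a$ by at most 2, so $Y_a-\mathbb EY_a$ is sub-Gaussian with variance proxy $n$. Hence
$$\mathbb E\max_aY_a\le c\,\mathsf w(V)+\sqrt{2nk\log(1+2B\sqrt n)}\le c\Lambda H\sqrt n,$$
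where the last step uses Lemma 3.1. Averaging over $H$ proves the lemma. ∎

### A.3 Proof of Corollary 4.1

Let $\varrho=CW/\gamma\ge1$ and $N=N(\gamma)$. We show that
$$\min\{p,\lfloor\varrho^q\rfloor\}\le N\le c\,\varrho^q\log(e\varrho).\tag{12}$$
Let $q'$ be the exponent conjugate to $q$, so that $\sigma_K=W\|\cdot\|_{q'}$. The lower bound follows from Hölder's inequality with $v_j=Ce_j$.

For the upper bound, let $X$ be a matrix whose $N$ columns lie in $C\mathbb B$ and satisfy (11). Taking random signs for $\beta$ gives $\gamma N\le CW\sqrt N$, so $N\le\varrho^2$.

The squared row norms of $X$ sum to at most $NC^2$, so at most $N/2$ of them exceed $2C^2$. Let $\beta$ be a standard Gaussian vector in the subspace orthogonal to those rows. Its coordinate variances lie in $[0,1]$ and sum to at least $N/2$, so $\mathbb E\|\beta\|_1\ge N/\sqrt{2\pi}$. For $2\le r<\infty$, Gaussian moment bounds on the remaining rows give
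$$\mathbb E\|X\beta\|_r\le\sqrt r\,\big((2C^2)^{r/2-1}NC^2\big)^{1/r}\le\sqrt{2r}\,CN^{1/r}.$$
Take $r=\min\{q',2+\log N\}$. Then $\|\cdot\|_{q'}\le\|\cdot\|_r$ and $N^{1/r}\le eN^{1/q'}$. Taking expectations in (11) gives $N^{1/q}\le c\varrho\sqrt{2+\log N}$. Together with $N\le\varrho^2$, this proves (12).

Both upper bounds in the corollary now follow from Theorem 4.1(a). For optimality, note that $(LCW/\tau)^q=m\tau^2\ge1$. When $p\ge m$, (12) gives $N(\tau/(8L))\ge m\tau^2$. Theorem 4.1(b), applied at $\tau/8$, then gives expected absolute error at least $\tau/16$. ∎

### A.4 Proof of Proposition 4.1

Let $b=W/(2p)$; the assumptions on $m$ imply $b\ge2$. Let $u$ equal $1/4$ on $(-\infty,1]$, equal $3/4$ on $[2,\infty)$, and be linear in between. Draw $\theta$ uniformly from $\{b,2b\}^p\subseteq K$. Let the feature vector be uniform on the $2p$ vectors $e_j$ and $e_j/b$. Labels equal their conditional means plus independent noise with density $\phi(s)=4\cos^2(2\pi s)$ on $[-1/4,1/4]$.

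Let $n_j$ and $n_j'$ count the occurrences of $e_j$ and $e_j/b$. By Chernoff bounds, all counts lie in $[m/(4p),m/p]$, except with probability $4pe^{-m/(16p)}\le1/4$. Condition on such features.

Let $Y_j$ be coordinate $j$ of $\sum_iy_i\alpha(x_i)$. The pairs $(\theta_j,Y_j)$ are independent. Changing $\theta_j$ from $b$ to $2b$ shifts $Y_j$ by $n_j'/(2b)$. The same shift results from moving each of the $n_j$ noise variables at $e_j$ by $s=n_j'/(2bn_j)$. Since $\int((\sqrt\phi)')^2=4\pi^2$, we have $\int(\sqrt{\phi(\cdot-s)}-\sqrt\phi)^2\le4\pi^2s^2$. Squared Hellinger distance is subadditive over products, so the two laws of $Y_j$ have total variation distance at most
$$2\pi s\sqrt{n_j}\le4\pi\sqrt{mp}/W\le1/8.$$

The two laws therefore share a common component of mass $7/8$. Thus $Y_j$ can be simulated from an observation that reveals $\theta_j$ with probability $1/8$ and otherwise erases it.

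Decode a hypothesis $h$ by guessing $\theta_j=2b$ exactly when $h(e_j/b)>1/2$. Erased coordinates remain uniform given the observations. For each hypothesis on the list, the number of erased and wrongly decoded coordinates is therefore binomial with parameters $p$ and $7/16$. It is at most $p/4$ with probability at most $e^{-9p/128}\le1/(4\mathsf M)$.

Each wrong coordinate contributes at least $1/(32p)$ to the excess risk. A union bound shows that all $\mathsf M$ risks are at least $1/128$ with probability at least $1/2$, on average over $\theta$. The same then holds for some fixed $\theta$. ∎

## B Polynomial-time implementation

Call a quantity *computable* if it can be approximated to within $\epsilon$, with probability $1-\epsilon$, in time polynomial in $n$, $p$, $B$, $1/\epsilon$ and the norm of its argument. Note that $H\le2+\sqrt n$ and $1/\eta\le8+\sqrt n$.

The routines below are nested to constant depth. The number of calls made by each routine is fixed before the accuracy of those calls is chosen, so errors and failure probabilities can be allotted from the outside in. Unbounded random variables are truncated at polynomial levels.

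**Convex programs.** Applying the oracle to $\sum_iv_i\alpha(x_i)$ approximately maximizes $\langle v,\cdot\rangle$ over $T$. This also gives linear optimization over $V$, $T-T$ and $S$. On a set of diameter $D$, the Frank–Wolfe method minimizes a convex function with $\beta$-Lipschitz gradient to accuracy $\epsilon$ in $O(1+\beta D^2/\epsilon)$ steps (Jaggi, 2013). It tolerates errors of order $\epsilon$ in its linear subproblems, and hence errors of order $\epsilon/D$ in gradients. Its iterates are convex combinations of oracle answers, so each computed point of $T$ comes with a corresponding point of $K$.

**Step 1.** The projection $\Pi(g)$ minimizes a smooth strongly convex function, so it is computable. Next, the maximum of
$$\langle g,v\rangle-s(\|v\|-\sqrt n)_+^2$$
over $T-T$ is at least $\sigma_{(T-T)\cap\sqrt n\mathbb B}(g)$. It exceeds this value by at most $\|g\|^2/(4s)$, as one sees by shrinking $v$ into the ball. This support function is therefore computable too. Averaging over Gaussian draws and symmetrizing yields valid choices of $H$ and $\hat A$.

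**The minimizers.** The function $\Psi$ is $\eta$-strongly convex, so $\nabla\varphi$ is $1/\eta$-Lipschitz. The gradient $\nabla\varphi(b)$ is the maximizer of $\langle v,b\rangle-\Psi(v)$, and it has norm at most $(\|b\|+B\sqrt n)/\eta$. One draw of $\lambda$ and one oracle call give an approximate stochastic subgradient of $\Psi$. The projected stochastic subgradient method therefore computes $\nabla\varphi(b)$.

The function $F_t$ is $2/(nB^2)$-strongly convex. Its gradient is 2-Lipschitz and requires only evaluations of $u$. Frank–Wolfe thus computes $z_t(a)$.

**Sampling.** Since $V\subseteq\mathcal E^\perp$, we have $\varphi(b)=\varphi(Qb)+\|Pb\|^2/(2\eta)$. Hence $\mu_t\propto e^{-\mathcal U}$, where
$$\mathcal U(a)=\min_{z\in T}\big\{\eta F_t(z)+\eta\varphi(Qz)+\tfrac12\|a-Pz\|^2\big\}.$$
This is a Moreau envelope, so it is convex and has the 1-Lipschitz gradient $a-Pz_t(a)$. Integration by parts gives $k=\mathbb E_{\mu_t}\langle a,a-PZ\rangle$, and therefore $\mathbb E_{\mu_t}\|a\|^2\le2k+nB^2$.

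Theorem C.4 and Pinsker's inequality now give samples within any inverse-polynomial total variation distance of $\mu_t$. A gradient error of size $\epsilon$ changes each Gaussian transition by at most $\epsilon$ in total variation, so computed gradients suffice.

**Weights and output.** The vector $Z$ is bounded, and $b=Z-a$ has a polynomially bounded second moment. Truncated sample averages therefore compute $\bar z_t$, $\Delta_i$ and $r_i$. If $\hat s$ is within $1/4$ of $1+\Delta_i+8\eta r_i$, then $\xi_t=1/(\hat s+1/4)$ satisfies (4). Averaging the points of $K$ attached to the sampled scores gives the output.

None of these routines uses an unread label. We choose their accuracies so that the total failure probability on a block is at most $1/n$.

## C Required results

We use symmetrization, contraction, bounded differences, Gaussian concentration and Dudley's entropy bound in their standard forms (Ledoux and Talagrand, 1991). By *Gaussian comparison* we mean that $\mathbb Ef(\Sigma_1^{1/2}g)\le\mathbb Ef(\Sigma_2^{1/2}g)$ for convex $f$ and $\Sigma_1\preceq\Sigma_2$, which follows from Jensen's inequality.

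**Theorem C.1** (Prékopa–Leindler; Prékopa, 1973). *Let $f,f_1,\dots,f_l$ be nonnegative measurable functions on $\mathbb R^k$ with $f(\frac1l\sum_ja_j)\ge\prod_jf_j(a_j)^{1/l}$ for all $a_1,\dots,a_l$. Then $\int f\ge\prod_j(\int f_j)^{1/l}$. Moreover, linear images and convolutions of log-concave laws are log-concave.*

**Lemma C.1** (Karlin et al., 1961). *If $Y$ is a symmetric log-concave real variable, then $\mathbb E|Y|^j\le j!\,(\mathbb E|Y|)^j$ for every integer $j\ge1$.*

**Theorem C.2** ($K$-convexity; Pisier, 1989, Chapter 2). *For every seminorm $\sigma$ on $\mathbb R^n$ and every map $f:\mathbb R^n\to\mathbb R^n$ with $\mathbb E\|f(g)\|^2<\infty$, the matrix $A_f=\mathbb E[f(g)g^{\mathsf T}]$ satisfies*
$$\big(\mathbb E\,\sigma(A_fg)^2\big)^{1/2}\le c\log(2n)\,\big(\mathbb E\,\sigma(f(g))^2\big)^{1/2}.$$

**Theorem C.3** (Mendelson and Vershynin, 2003). *Let $\mathcal F$ be a class of functions bounded by $R$, with fat-shattering dimension $\operatorname{fat}_s$ at scale $s$. For every probability measure and every $0<s<R$, its $L_2$ covering number satisfies $\log\mathcal N(s)\le c\operatorname{fat}_{s/c}\,\log(2R/s)$.*

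**Theorem C.4** (Durmus et al., 2018, Corollary 7). *Let $\mu\propto e^{-\mathcal U}$ on $\mathbb R^k$, where $\mathcal U$ is convex with 1-Lipschitz gradient, and let $\epsilon\in(0,1)$. Run the unadjusted Langevin algorithm from zero, with step size $\epsilon/(2k)$, for at least $2k\,\mathbb E_\mu\|a\|^2/\epsilon^2$ steps. Then the law of a uniformly chosen iterate has Kullback–Leibler divergence at most $\epsilon$ from $\mu$.*
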